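\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\title{From Thresholds to Rates in\\ Continuous Time Channels with Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY12} found how large adversarial delays must be to make the capacity of a continuous time channel finite. In their model each unit of time has $M$ slots, one bit is sent per slot, and the receiver counts the ones arriving in a slot only up to $k$. We strengthen both of their threshold theorems by estimating the best zero-error rate $R(M)$ itself.

When every delay is at most an integer $D\ge1$, we determine $R(M)$ to within a factor $1+1/D$ for all $k$ and $M$. Taking $k\le D+1$ without loss of generality, it lies between $M\log\rho$ and $(1+1/D)M\log\rho$, where $\rho>1$ solves $\rho^{D+1}=1+\sum_{j=0}^{k-1}\rho^{-j}$. When only the average delay is bounded by $D\ge1$, we show that $R(M)=\Theta(M\min\{1/D,k/D^2\})$ for all $k$, and that $R(M)=(\kappa+o(1))Mk/D^2$ as $D/k\to\infty$. The constant $\kappa$ does not depend on $k$. It is the value of an explicit packing problem on binary strings; we prove $1/400<\kappa\le1/4$ but do not evaluate it.
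\end{abstract}

\section{Introduction}

We study how fast one can communicate when an adversary delays the transmitted symbols and symbols that arrive together interfere. The setting is the $k$-interference channel of Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY12}, which builds on a model of Khanna and Sudan \cite{KS11}. With $M$ slots per unit of time, the main result of \cite{IMTY12} is that the capacity becomes finite at a maximum delay of order $M\log\min\{k,M\}$, and at an average delay of order $\sqrt{M\min\{k,M\}}$.

These thresholds leave open what the capacity is when it is finite, and how quickly the rate grows when it is not. For maximum delay, the code and the adversary of \cite{IMTY12} are separated by a factor of at least two. For average delay $c\sqrt{Mk}$, with $k\le M$ and $c$ small, their code has rate $\Omega(1/c)$ while their adversary permits $O(1/c^2)$.

We have one result for each adversary. For a maximum delay $D\ge1$, we give an explicit code whose rate is optimal up to a single slot of delay: no code for delay $D$ is faster than our construction for delay $D-1$ when $k\le D$, and the loss is at most a factor $1+1/D$ for every $k$. For an average delay $D\ge1$, we find the order of the rate for every $k$. When $D/k\to\infty$ we show more: up to a factor $1+o(1)$, the problem reduces to one packing problem in which neither $k$ nor $D$ appears. In that limit the rate in the example above is $(\kappa+o(1))/c^2$.

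\medskip
\noindent\textbf{Related Work.}
Exact results are known for bounded delays when no ones are lost. Kova\v{c}evi\'c and Popovski \cite{KP14} showed that if up to $P$ identical particles are sent per slot, each is delayed by at most $D$, and the receiver sees exact counts, then the zero-error capacity per slot is $\log r$, where $r>1$ solves $r^{D+1}=r^D+P$. They explicitly exclude a receiver that drops excess particles, which is the effect studied here. Krachkovsky \cite{Kra94} and Kova\v{c}evi\'c, Stojakovi\'c and Tan \cite{KST17} treat related shift channels, also without such losses. Our code for maximum delay modifies the code of \cite{KP14}. Our adversary combines the greedy rounding behind \cite{KP14,KST17} with the block collisions of \cite{IMTY12}.

Giles and Hajek \cite{GH02} studied timing jammers with maximum and average delay constraints, without interference. The batching adversary at the end of the proof of Theorem~\ref{thm:avg} is of the kind they use. For average delay we take from \cite{KS11,IMTY12} the idea of stretching the bits of an outer code into long blocks, and from \cite{IMTY12} the division into light and heavy blocks and the bank of delayed ones. The new ingredients are the packing distance, a potential function that gives the exact leading cost of collisions, and an adversary that attains this cost for a given \emph{pair} of codewords.

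\section{Model and Summary of Results}

\noindent\textit{Time and Delays.}
We use the model of \cite{IMTY12}. A message lasting $T$ units of time is a string $x\in\{0,1\}^n$, with $n=MT$ \emph{slots}. An adversary who knows $x$ delays the symbol in slot $i$ by an integer $\Delta(i)\ge0$. In the MAX-$k$ channel, $\Delta(i)\le D$ for all $i$, where $D\ge1$ is an integer. In the AVG-$k$ channel, $\sum_i\Delta(i)\le Dn$, where $D\ge1$ is real. Only the delays of ones matter. A one is \emph{pending} if it has been sent but has not yet arrived.

\medskip
\noindent\textit{Interference.}
If $z_t$ ones arrive in slot $t\le n$, the receiver sees $y_t=\min\{k,z_t\}$, where $k\in\{1,2,\dots,\infty\}$. Arrivals after slot $n$ are not seen.

\medskip
\noindent\textit{Rate and Capacity.}
A codebook is \emph{valid} if no two of its words can produce the same output. If $C(M,T)$ is a largest valid codebook, then
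\[
R(M)=\limsup_{T\to\infty}\frac{\log|C(M,T)|}{T}.
\]
The \emph{capacity} is $\limsup_{M\to\infty}R(M)$, where $k$ and $D$ may depend on $M$. Logarithms are to base $2$.

\subsection{Summary of Results}

Theorem~\ref{thm:max} determines $R(M)$ for the MAX-$k$ channel to within a factor $1+1/D$. Theorem~\ref{thm:avg} determines $R(M)$ for the AVG-$k$ channel to within a constant factor, and, in terms of the constant $\kappa$, to within $1+o(1)$ as $D/k\to\infty$. In particular, the capacities are
\[
\limsup_{M\to\infty}\frac{M\log(1+\min\{k,M\})}{D}\quad\text{(MAX-$k$)},
\qquad
\kappa\cdot\limsup_{M\to\infty}\frac{Mk}{D^2}\quad\text{(AVG-$k$, if $k=o(M)$)}.
\]
The two theorems imply the thresholds of \cite{IMTY12}. Section~\ref{sec:ext} extends the MAX-$k$ result to senders with several ones per slot, and to codes with feedback and shared randomness.

\section{Max-Bounded Delay Channel}

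At most $D+1$ ones can arrive in one slot, so every $k\ge D+1$ gives the same channel. For integers $k\ge1$ and $D\ge0$, let $\rho(k,D)$ be the solution $r>1$ of
\begin{equation}\label{eq:rho}
r^{D+1}=1+\sum_{j=0}^{k-1}r^{-j}.
\end{equation}
It is unique because the left side increases with $r$ and the right side does not.

\begin{theorem}\label{thm:max}
Let $D\ge1$ and $1\le k\le D+1$. For every $M$, the MAX-$k$ channel satisfies
\[
\log\rho(k,D)\;\le\;\frac{R(M)}{M}\;\le\;\log\rho(k,D-1)\;\le\;\Bigl(1+\frac1D\Bigr)\log\rho(k,D).
\]
\end{theorem}

\begin{proof}
Write $W=D+1$.

\medskip
\noindent\textbf{Lower bound.}
Define $k+1$ \emph{phrases}
\[
u_j=1^j0^W\quad(0\le j<k),\qquad u_k=1^k0^{W-k}.
\]
The codebook consists of all concatenations of phrases of total length $n'$, padded with zeros to the next multiple of $M$.

Every phrase has length at least $W$. So for each $i\le k$, the $i$th ones of two different phrases in a codeword are at least $W$ slots apart and cannot arrive together. Hence no slot receives more than $k$ ones, and the receiver sees exact counts.

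Take two different sequences of phrases of total length $n'$. Suppose their common initial phrases occupy $t$ slots and contain $v$ ones, and that they continue with $u_j$ and $u_{j'}$, where $j<j'$. By slot $t+W+j\le n'$, the first has sent only $v+j$ ones. The second has sent $v+j+1$ ones by slot $t+j+1$, and these all arrive by slot $t+W+j$. The sum $y_1+\dots+y_{t+W+j}$ therefore tells them apart, and the codebook is valid.

The numbers of sequences of each length have generating function $(1-\sum_jz^{|u_j|})^{-1}$. By \eqref{eq:rho}, its radius of convergence is $1/\rho(k,D)$. This proves the first inequality.

\medskip
\noindent\textbf{Upper bound.}
The adversary works in rounds and keeps a pointer $t$, initially $0$. It maintains the invariant that every one sent in a slot at most $t$ has been scheduled; some later ones may have been scheduled too. Let $p_1<p_2<\cdots$ be the slots of the unscheduled ones, with $p_i=\infty$ if there are fewer than $i$. By the invariant, $p_i\ge t+i$. A round has two cases.
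\begin{enumerate}
\item If $p_k\le t+W$, schedule all unscheduled ones sent by slot $t+W$ to arrive in slot $t+W$. Advance the pointer by $W$.
\item Otherwise, let $j\in\{0,\dots,k-1\}$ be largest such that $p_i\le t+D+i$ for all $i\le j$. For each $i\le j$, schedule the one sent at $p_i$ to arrive in slot $t+D+i$.
\begin{enumerate}
\item If $j\le k-2$, then $p_{j+1}>t+W+j$. Advance the pointer by $W+j$.
\item If $j=k-1$, then $p_{j+1}>t+W$ because Case 1 failed. Advance the pointer by $W$.
\end{enumerate}
\end{enumerate}
All delays lie in $[0,D]$, and the invariant is preserved. The adversary stops once $t\ge n$.

There are $k+1$ possible \emph{moves}: Case 1, and Case 2 with each value of $j$. The sequence of moves determines the output, since in Case 1 the receiver sees $k$ however many ones were scheduled. Let $\sigma>1$ solve
\begin{equation}\label{eq:sigma}
\sigma^{W}=2+\sum_{j=0}^{k-2}\sigma^{-j}.
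\end{equation}
Give a move that advances the pointer by $s$ the weight $\sigma^{-s}$. By \eqref{eq:sigma} these weights sum to $1$. The complete move sequences form a prefix-free set, so their product weights sum to at most $1$. Each advances the pointer by less than $n+2W$. There are thus at most $\sigma^{n+2W}$ outputs, and $R(M)\le M\log\sigma$.

Dividing \eqref{eq:sigma} by $\sigma$ gives
\[
\sigma^D=\frac2\sigma+\sum_{j=1}^{k-1}\sigma^{-j}\le1+\sum_{j=0}^{k-1}\sigma^{-j},
\]
so $\sigma\le\rho(k,D-1)$. Finally, $\rho(k,D-1)\ge\rho(k,D)$, so comparing the right sides of \eqref{eq:rho} gives $\rho(k,D-1)^D\le\rho(k,D)^{D+1}$.
\end{proof}

The lower bound is exact at both ends of the range. For $k=1$ we have $\sigma=\rho(1,D)$, and $R(M)=M/(D+1)$. For $k=D+1$, equation \eqref{eq:rho} reduces to the equation $r^{D+1}=r^D+1$ of \cite{KP14}. The next corollary uses only the leading term of the theorem, which could also be reached by tuning the block lengths in \cite{IMTY12}.

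\begin{corollary}
For any $k=k(M)$ and $D=D(M)\ge1$, the capacity of the MAX-$k$ channel is $\limsup_{M\to\infty}Q(M)$, where $Q(M)=M\log(1+\min\{k,M\})/D$.
\end{corollary}

\begin{proof}
Put $k_0=\min\{k,D+1\}$ and $r=\rho(k_0,D)$. For $1\le k_1\le k_0$, equation \eqref{eq:rho} gives $(k_1+1)r^{1-k_1}\le r^{D+1}\le k_0+1$. Hence
\[
\frac{\log(k_1+1)}{D+k_1}\le\frac{R(M)}M\le\frac{\log(k_0+1)}{D}.
\]
Any sequence of values $M\to\infty$ has a subsequence on which $\log D/\log M$ tends to some $\gamma\in[0,\infty]$. If $\gamma<1$, both $R(M)$ and $Q(M)$ tend to infinity. If $\gamma>1$, both tend to zero. If $\gamma=1$, the choice $k_1=\min\{k_0,\lceil D/\log D\rceil\}$ shows that $R(M)/Q(M)\to1$.
\end{proof}

\section{Average-Bounded Delay Channel}

We first define the packing problem. For $a\in\{0,1\}^N$, let $g_i(a)$ be the number of consecutive zeros immediately before position $i$. For $a,b\in\{0,1\}^N$, put
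\[
d(a,b)=\sum_{i:\,a_i>b_i}\sqrt{g_i(b)}+\sum_{i:\,a_i<b_i}\sqrt{g_i(a)}.
\]
Thus a disagreement counts for more when the silent string has been silent for longer. (We will not need a triangle inequality.) Let $A(N,\delta)$ be the largest size of a subset of $\{0,1\}^N$ whose distinct members satisfy $d(a,b)\ge\delta N$, and define
\[
\beta(\delta)=\limsup_{N\to\infty}\frac{\log A(N,\delta)}N,
\qquad
\kappa=\frac12\sup_{\delta>0}\delta^2\beta(\delta).
\]

\begin{theorem}\label{thm:avg}
We have $1/400<\kappa\le1/4$, and the AVG-$k$ channel satisfies the following.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a $K$ such that, for all $M$, $k$ and $D\ge Kk$,
\[
(\kappa-\varepsilon)\frac{Mk}{D^2}\le R(M)\le(\kappa+\varepsilon)\frac{Mk}{D^2}.
\]
\item[(b)] For all $M$, all $k\le\infty$ and all $D\ge1$, $R(M)=\Theta(M\min\{1/D,k/D^2\})$, with absolute implied constants.
\end{enumerate}
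\end{theorem}

\begin{proof}
\textbf{The constant.}
By Gilbert's bound \cite{Gil52}, there are binary codes of length $N$, Hamming distance at least $N/4$, and size at least $2^{(1-H(1/4))N}$, where $H$ is the binary entropy. Repeat every bit $r\ge2$ times. Each original disagreement then contributes at least $\sum_{j<r}\sqrt j\ge\frac23(r-1)^{3/2}$ to $d$. So $\beta(\delta)\ge(1-H(1/4))/r$ for $\delta=(r-1)^{3/2}/(6r)$. Letting $r\to\infty$ gives $\kappa\ge(1-H(1/4))/72>1/400$.

For $\kappa\le1/4$ it suffices to show $\beta(\delta)\le1/m$ with $m=\lceil2\delta^2\rceil$. This is trivial if $m=1$, so let $m\ge2$. Cut the positions into consecutive groups of $m$, the last possibly shorter. Classify the words of a packing by which groups are all zero; there are at most $2^{\lceil N/m\rceil}$ classes. We apply Plotkin's averaging argument \cite{Plo60} to a class of $L$ words. In a nonzero group immediately preceded by exactly $e$ zero groups, every word has
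\[
g_i\le(e+2)m-2\le(e+1)^2(2m-2).
\]
The numbers $e+1$ sum to at most $\lceil N/m\rceil$, and at most $L^2/4$ pairs disagree at any position. Summing $d$ over all pairs gives
\[
\binom L2\delta N\le\frac{L^2}4(N+m)\sqrt{2m-2}.
\]
Since $\sqrt{2m-2}<2\delta$, the size $L$ stays bounded as $N\to\infty$. Hence $\beta(\delta)\le1/m$.

\medskip
\noindent\textbf{Lower bound in (a).}
Fix $\delta,\eta>0$ and an integer $m$ with $\log(m+1)/m\le\eta$. Let
\[
\ell=\left\lceil\frac{2(1+\eta)^2D^2}{k\delta^2}\right\rceil,
\]
and assume $D/k$ is large enough that $\ell\ge2k$ and $3km\le\eta D$.

Start with a packing of size $A(N,\delta)$ and cut the positions into groups of $m$. Classify the words by the location of the first one, if any, in each group. Keep a largest class, which loses a factor of at most $(m+1)^{\lceil N/m\rceil}$. If two kept words disagree at $i$, both have an earlier one in the same group, so both have $g_i<m$. Encode a kept word by repeating each bit to fill a \emph{block} of $\ell$ slots, and pad with zeros to a length $n<N\ell+M$ divisible by $M$.

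We first show that a block of ones forces either many pending ones or a large output. Let $q_t$ be the number of ones pending at the end of slot $t$. For a block of ones, with slots numbered $1,\dots,\ell$, and any $\tau\ge2k$, we claim that
\begin{equation}\label{eq:block}
\sum_{t=1}^{\ell}(q_t+\tau y_t)\ge(\ell-1)\bigl(\sqrt{2k\tau}-1\bigr)-k\tau.
\end{equation}
Put $w=\sqrt{2k\tau}\le\tau$ and $\phi(q)=\frac12\max\{w-q,0\}^2$. On $q\ge0$, this function takes values in $[0,k\tau]$ and is $\tau$-Lipschitz. Since $q_t=q_{t-1}+1-z_t$,
\[
\phi(q_t)-\phi(q_{t-1}+1)\le\min\{k\tau,\tau z_t\}=\tau y_t.
\]
Also $\phi(q_{t-1})-\phi(q_{t-1}+1)\ge w-1-q_{t-1}$, because $-\phi'(q)\ge w-q$. Together these give
\[
q_{t-1}+\tau y_t\ge w-1+\phi(q_t)-\phi(q_{t-1}),
\]
and summing over $t=2,\dots,\ell$ proves \eqref{eq:block}.

Now suppose the encodings of distinct kept words $a,b$ produce the same output $y$. The total delay of a transmission is at least the number of pairs consisting of a one and a slot at whose end it is pending. In the transmission of $a$, we count two kinds of pairs.
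\begin{itemize}
\item The slots of a block $i$ with $a_i>b_i$ account for $\sum_tq_t$ pairs, summed over the block.
\item In a block $i$ with $a_i<b_i$, at least $\sum_ty_t$ ones arrive. Each was pending throughout the $g_i(a)$ zero blocks before block $i$. This accounts for at least $\ell g_i(a)\sum_ty_t$ pairs.
\end{itemize}
No pair is counted twice: the first kind uses slots in blocks of ones, the second uses slots in blocks of zeros, and each one arrives only once. Count in the same way for $b$.

A block with $a_i>b_i$ now contributes the left side of \eqref{eq:block} with $\tau=\ell g$, where $g=g_i(b)<m$. The terms $q_t$ come from the transmission of $a$, and the terms $\tau y_t$ from that of $b$. By \eqref{eq:block} the contribution is at least $\ell(\sqrt{2k\ell g}-3km)$, a bound that is trivial when $g=0$. Blocks with $a_i<b_i$ are symmetric. So the two transmissions have combined delay at least
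\[
\ell\sqrt{2k\ell}\,d(a,b)-3km\ell N\;\ge\;N\ell\bigl(2(1+\eta)D-\eta D\bigr)\;=\;(2+\eta)DN\ell.
\]
For large $N$ this exceeds their combined budget $2Dn$. The codebook is therefore valid, and $R(M)/M\ge(\beta(\delta)-\eta)/\ell$. As $D/k\to\infty$, this lower bound divided by $k/D^2$ tends to $\delta^2(\beta(\delta)-\eta)/(2(1+\eta)^2)$, which exceeds $\kappa-\varepsilon$ for suitable $\delta$ and $\eta$.

\medskip
\noindent\textbf{Upper bound in (a).}
We attach to every input a short \emph{record} and a binary \emph{pattern}. We then show that two inputs with the same record can be confused unless their patterns are far apart under $d$.

Fix $0<\eta<1/20$ and an integer $m\ge2$ with $\log(m+3)/m\le\eta^3$. Let $\ell$ be the least multiple of $m$ that is at least $\eta^2D^2/k$, and set
\[
h=\sqrt{k\ell},\qquad S=km^2,\qquad B=\lceil h\rceil,\qquad\delta=\sqrt2\,(D/h-5).
\]
Assume $D/k$ is large enough that $h\le2\eta D$ and $S+k\le h/2$. Then $\delta>0$ and $B\le3h/2$.

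\smallskip
\noindent\textit{Patterns and records.}
Cut the $n$ slots into \emph{cells}, each made of $m$ blocks of length $\ell$, followed by a \emph{tail} of fewer than $m\ell$ slots. Let $N\le n/\ell$ be the number of blocks. A block is \emph{heavy} for an input $x$ if it contains at least $mh$ ones, and \emph{light} otherwise. The pattern of $x$ is the string in $\{0,1\}^N$ that marks its heavy blocks.

The \emph{head} of $x$ is the shortest initial sequence of cells containing at least $B$ ones, or all the cells if there is no such sequence. A cell after the head is \emph{busy} if it contains at least $S$ ones, and \emph{quiet} otherwise. Quiet cells have no heavy blocks, since $mh\ge S$. We label the cells after the head.
\begin{itemize}
\item A busy cell is labeled by the location of its first heavy block, or by the fact that it has none.
\item The ones of the quiet cells are added, in order, to a \emph{pool} that starts empty. At the end of each quiet cell, the pool is emptied if it holds at least $k$ ones. The label of a quiet cell says whether this happens.
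\end{itemize}
There are $m+3$ labels. The record of $x$ consists of its head, its tail, and its labels. The head has fewer than $B$ ones before its last cell, so the number of records is at most
\begin{equation}\label{eq:records}
(n+1)^B\,2^{2m\ell}\,(m+3)^{N/m}.
\end{equation}

Let $x\ne x'$ have the same record, and suppose their patterns $a,b$ satisfy $d(a,b)<\delta N$. Since the inputs differ, some cell follows their common head, so the head contains at least $B$ ones. We construct an output that both can produce.

\smallskip
\noindent\textit{The common output.}
In each busy cell, call every $(\ell/m)$th slot a \emph{basic} slot. There are $m^2$ of these, and they include the last slot of each block. Call a block $i$ of a busy cell \emph{active} if it is heavy for $x$ or for $x'$. For an active block put
\[
G_i=\begin{cases}g_i(b)&\text{if }a_i>b_i,\\ g_i(a)&\text{if }a_i<b_i,\\ 0&\text{if }a_i=b_i=1,\end{cases}
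\qquad\qquad
s_i=\left\lceil h\sqrt{2(G_i+2)}\right\rceil,
\]
and call every $s_i$th slot of the block an \emph{extra} slot. Placing $k$ ones in each extra slot of the block takes at most $k\ell/s_i=h^2/s_i\le h/2$ ones.

We now assign arrival slots to the ones of $x$, temporarily allowing negative delays.
\begin{enumerate}
\item The first $B$ ones form the \emph{bank} and are assigned to slot $n+1$. The other ones of the head and the tail are not delayed.
\item A one in a quiet cell is assigned to the last slot of the cell in which it leaves the pool, or to slot $n+1$ if it never leaves.
\item In each busy cell, choose $S$ ones and assign $k$ of them to each basic slot.
\item To each extra slot of an active block $i$, assign $k$ unassigned ones from the last block at or before $i$ that is heavy for $x$.
\item Assign each remaining one to the first basic or extra slot at or after it.
\end{enumerate}
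In Step 4, the supplying block exists and lies in the same cell, because $x$ and $x'$ have the same first heavy block there. It serves at most $m$ blocks, so it is asked for at most $mh/2$ ones. It has at least $mh-S\ge mh/2$ ones left after Step 3, so the step can be carried out.

Treat $x'$ in the same way, using the same basic and extra slots. In busy cells, both outputs equal $k$ at these slots and $0$ elsewhere. Outside busy cells, the output is determined by the record. The two outputs are therefore equal.

\smallskip
\noindent\textit{Removing negative delays.}
Let $F(t)$ count the ones of $x$ sent by slot $t$, and let $Z(t)$ count those assigned to slots at most $t$. A one that is sent after $t$ but assigned to a slot at most $t$ comes from Step 3 in the cell containing $t$, or from Step 4 in the block containing $t$. There are none if $t$ is in the head, and at most $S+h/2\le B$ otherwise. After the head, the bank contributes $B$ to $F(t)$ and nothing to $Z(t)$. Hence $Z(t)\le F(t)$ for all $t\le n$.

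The adversary can thus deliver the $Z(t)-Z(t-1)$ oldest pending ones in each slot $t\le n$, and the rest in slot $n+1$. This gives the same output with nonnegative delays. Its total delay is $\sum_{t\le n}(F(t)-Z(t))$, which is at most the sum of the positive delays in our assignment.

\smallskip
\noindent\textit{The cost.}
Step 1 costs at most $Bn\le3hn/2$. The pool always holds fewer than $S+k$ ones, so Step 2 costs at most $hn/2$. Step 3 costs at most $Sm\ell$ per cell, hence at most $hn/2$ in all. In a block that is light for $x$, Step 5 delays fewer than $mh$ ones by less than $\ell/m$ each, so these blocks cost at most $hn$ in all. The remaining costs belong to active blocks $i$.
\begin{itemize}
\item Suppose block $i$ is heavy for $x$. Supplying its extra slots costs at most $\ell h/2$. The extra slots and the last slot divide the block into segments of length at most $s_i$, so Step 5 costs at most $\ell(s_i-1)/2\le\ell h\sqrt{(G_i+2)/2}$.
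\item Suppose block $i$ is light for $x$. Its extra slots are supplied from block $i-G_i-1$, at a cost of at most $(h^2/s_i)(G_i+2)\ell\le\ell h\sqrt{(G_i+2)/2}$.
\end{itemize}
In either case the block costs at most $\ell h(\sqrt{G_i/2}+3/2)$. The total delay is therefore at most
\[
5hn+\frac{\ell h}{\sqrt2}\,d(a,b)\le5hn+\frac{hn\delta}{\sqrt2}=Dn.
\]
The same holds for $x'$, so no valid codebook contains both inputs.

It follows that a valid codebook has at most $A(N,\delta)$ words with any given record. By \eqref{eq:records} and the bound $\beta(\delta)\le2\kappa/\delta^2$,
\[
\frac{R(M)}M\le\frac{\beta(\delta)+\eta^3}{\ell}
\le\frac{\kappa k}{(D-5h)^2}+\frac{\eta k}{D^2}
\le\left(\frac{\kappa}{(1-10\eta)^2}+\eta\right)\frac k{D^2}.
\]
Taking $\eta$ small completes the proof of (a).

\medskip
\noindent\textbf{Proof of (b).}
Let $K\ge1$ be given by (a) with $\varepsilon=\kappa/2$. Part (a) settles the case $D\ge Kk$. For $D<Kk$ we must show $R(M)=\Theta(M/D)$.

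Put $k'=\min\{k,\lceil D\rceil\}\le2D$ and $D'=Kk'\ge D$. A codebook valid for $(k',D')$ is also valid for $(k,D)$. So (a) gives $R(M)\ge\kappa M/(2K^2k')\ge\kappa M/(4K^2D)$.

For the upper bound, $R(M)\le M$ suffices if $D<2$. Otherwise let $v=\lfloor D/2\rfloor\ge D/4$. At each multiple of $v$, the adversary delivers exactly $v$ ones if that many are pending. It delivers nothing else until slot $n+1$. Fewer than $2v\le D$ ones are ever pending, so the total delay is at most $Dn$. There are at most $2^{n/v}$ outputs, and hence $R(M)\le4M/D$.
\end{proof}

\begin{corollary}
If $k=o(M)$ and $D=D(M)\ge1$, the capacity of the AVG-$k$ channel is $\kappa\cdot\limsup_{M\to\infty}Mk/D^2$.
\end{corollary}

\begin{proof}
Along a subsequence on which $D/k\to\infty$, apply part (a). Along a subsequence on which $D/k$ is bounded, we have $D=o(M)$. Then $Mk/D^2\to\infty$, and $R(M)\to\infty$ by part (b).
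\end{proof}

\section{Extensions and Alternative Models}\label{sec:ext}

\subsection{Several Ones per Slot}

Theorem~\ref{thm:max} extends to the particle channel of \cite{KP14} with a receiver that drops excess particles.

\begin{theorem}
Suppose up to $P$ ones may be sent in each slot, each delayed separately by at most $D\ge1$, and let $1\le k\le P(D+1)$. Then the inequalities of Theorem~\ref{thm:max} hold with $\rho(k,D)$ defined as the solution $r>1$ of $r^{D+1}=1+\sum_{j=0}^{k-1}r^{-\lfloor j/P\rfloor}$.
\end{theorem}

\begin{proof}
Put $e(i)=\lceil i/P\rceil$. The phrase $u_j$ now has its $i$th one in slot $e(i)$, for $i\le j$. Its length is $D+e(j+1)=W+\lfloor j/P\rfloor$ if $j<k$, and $W$ if $j=k$. As before, the $i$th ones of different phrases cannot arrive together. For $j<j'$, the first $j+1$ ones of $u_{j'}$ arrive within $|u_j|$ slots of its start. So the codebook is valid, and the same generating function gives its rate.

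For the adversary, list the unscheduled ones with multiplicity, so that $p_i\ge t+e(i)$. In Case 2, replace $t+D+i$ by $t+D+e(i)$. The advance in Case 2(a) becomes $W+\lfloor j/P\rfloor$, and \eqref{eq:sigma} becomes $\sigma^W=2+\sum_{j=0}^{k-2}\sigma^{-\lfloor j/P\rfloor}$. Dividing by $\sigma$ and using $\lfloor(j+1)/P\rfloor\le1+\lfloor j/P\rfloor$ gives $\sigma\le\rho(k,D-1)$. The last inequality follows as before.
\end{proof}

\subsection{Feedback and Randomness}

Against the max-bounded adversary, more powerful coding schemes gain at most a factor $1+1/D$ in rate over our explicit code.

\begin{theorem}
Let $D\ge1$ and $1\le k\le D+1$. Consider a scheme that sends one of $L$ equally likely messages over $n$ slots of the MAX-$k$ channel, possibly using feedback and shared randomness. There is an adversary, depending only on the bits sent so far, against which decoding succeeds with probability at most $\rho(k,D-1)^{n+2D+2}/L$.
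\end{theorem}

\begin{proof}
Use the adversary of Theorem~\ref{thm:max}. It chooses between Cases 1 and 2 in slot $t+W$, and tests whether $p_i\le t+D+i$ in slot $t+D+i$. Since $k\le W$, a round ends before the first decision of the next. The adversary thus needs no knowledge of future bits. Its outputs lie in a fixed set of size at most $\rho(k,D-1)^{n+2W}$. For each value of the randomness, the decoder is therefore correct on at most this many messages.
\end{proof}

\section{Discussion}

We have sharpened both thresholds of \cite{IMTY12} into estimates of the rate. For maximum delay, it is nearly optimal for the sender to avoid interference altogether. For average delay with $D/k\to\infty$, it is asymptotically optimal to send long runs of ones and zeros, and $k$ only sets the time scale.

Three questions remain. For $2\le k\le D$, we do not know whether the lower bound of Theorem~\ref{thm:max} is exact. We do not know the value of $\kappa$; finding it resembles the problem of the best rate of a binary code with given relative distance. Finally, when $D/k$ stays bounded, we have determined the rate of the AVG-$k$ channel only up to a constant factor.

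\end{document}
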